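\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\vc}[1]{{\boldsymbol #1}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\bn}{\vc{n}}
\newcommand{\bfm}{\vc{m}}
\newcommand{\bu}{\vc{u}}
\newcommand{\bd}{\vc{d}}
\newcommand{\be}{\vc{e}}
\newcommand{\bz}{\vc{z}}
\newcommand{\bZ}{\vc{Z}}
\newcommand{\veta}{\vc{\eta}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title{\bf A short proof of the structure-reversibility criterion for a two dimensional reflecting random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a skip free reflecting random walk on $\mathbb{Z}_{+}^{2}$, assuming that both this walk and the free walk on $\mathbb{Z}^{2}$ with the same interior increments are irreducible. Kobayashi, Miyazawa and Shimizu determined when such a walk is structure-reversible, that is, when it has a stationary distribution under which its time reversal is again a reflecting random walk. We give a short and self-contained proof of their theorem. Two interior steps suffice to show that the stationary distribution of a structure-reversible walk is geometric up to one weight for each face. All the conditions of the theorem are then read off from a single formula for the reversed transition probabilities.
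\end{abstract}

\section{Introduction}
\label{sec:intro}

We study a skip free random walk on the quadrant $\mathbb{Z}_{+}^{2}$ which has one distribution of increments in the interior, one on each half axis and one at the origin. Such walks describe many systems of two queues. Their stationary distributions are rarely explicit, so it is useful to identify classes for which they are.

Time reversal is a classical tool for this purpose; see Kelly \cite{Kell1979} for product form networks, and Miyazawa \cite{Miya1997,Miya2013} for the idea of asking that reversal preserve a class of models. For walks on the quadrant, Latouche and Miyazawa \cite{LatoMiya2014} characterized the product form. Kobayashi, Miyazawa and Shimizu \cite{KMS} characterized structure-reversibility, which means that the stationary reversed process is a walk of the same kind. Under two irreducibility assumptions, they gave one criterion which involves the stationary distribution and, as their main result, one which involves only the transition probabilities. These are Theorems \ref{thr:stationary} and \ref{thr:main} below. We prove both under the original assumptions.

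The only earlier proof that we know is the one in \cite{KMS}. It finds the stationary distribution in the interior by cases and subcases, according to which steps are possible. A second case analysis treats the half axes, and uses excursions through the interior when the walk cannot move along an axis. For the converse, the stationary equation is verified at nine types of states, six up to symmetry (see Lemmas 3.1--3.3 and 4.1 and Appendices B and E there).

Two observations remove this work. First, we treat a half axis together with the interior. One horizontal step makes all the rows above the bottom one proportional, \emph{including their boundary points}. One downward step then gives both the vertical decay rate and the bottom row. We never need to know which steps are possible on the boundary. Second, for a distribution of the resulting form, we decide whether the reversed transition probabilities are constant on the faces \emph{before} asking whether the distribution is stationary. This one computation serves both directions of both theorems. It also leaves only one stationary equation for each face, and these four equations are exactly those in the main theorem.

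The statements are due to \cite{KMS}. We also take from that paper a parity observation (its Lemma 2.1) and the basic device of comparing a reversed transition probability at different states of one face. The test of stationarity by row sums is Kelly's lemma \cite{Kell1979}. No result of \cite{KMS} is assumed.

The paper has five sections. Section \ref{sec:walk} introduces the walk and its reversal. The two criteria are proved in Sections \ref{sec:char} and \ref{sec:geom}. Section \ref{sec:example} illustrates them by a queueing network.

\section{Reflecting random walk and its time reversal}
\label{sec:walk}

Let $\mathbb{Z}_{+} = \{0,1,2,\ldots\}$, $\cS = \mathbb{Z}_{+}^{2}$, $\mathbb{U} = \{-1,0,1\}^{2}$, $\be_{1} = (1,0)$ and $\be_{2} = (0,1)$. We write $\bz^{\bn}$ for $z_{1}^{n_{1}} z_{2}^{n_{2}}$. The four \emph{faces} of $\cS$ are
\begin{align*}
&\cS_{0} = \{(0,0)\}, && \cS_{1} = \{(n_{1},0); n_{1} \ge 1\},\\
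&\cS_{2} = \{(0,n_{2}); n_{2} \ge 1\}, && \cS_{+} = \{(n_{1},n_{2}); n_{1},n_{2} \ge 1\}.
\end{align*}
A function $f$ on $\cS$ is called \emph{homogeneous} if it is constant on each face, or equivalently if
\begin{equation}
\label{eqn:hom}
f(\bn + \be_{k}) = f(\bn) \qquad \text{for $k=1,2$ and all $\bn \in \cS$ with $n_{k} \ge 1$}.
\end{equation}
Its value on $\cS_{i}$ is then denoted by $f^{(i)}$.

A \emph{reflecting random walk} is a Markov chain $\{\bZ_{\ell}\}$ on $\cS$ with increments in $\mathbb{U}$ such that the function
\[
p_{\bu}(\bn) = \mathbb{P}(\bZ_{\ell+1} = \bn + \bu \mid \bZ_{\ell} = \bn), \qquad \bn \in \cS,
\]
is homogeneous for each $\bu \in \mathbb{U}$. Its modeling primitives are the numbers $p^{(i)}_{\bu} = p^{(i)}_{u_{1}u_{2}}$. As in \cite{KMS}, we use the following conditions.
\begin{itemize}
\item[(i)] The chain $\{\bZ_{\ell}\}$ is irreducible on $\cS$.
\item[(ii)] The random walk on $\mathbb{Z}^{2}$ with step probabilities $p^{(+)}_{\bu}$ is irreducible.
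\item[(iii)] A stationary distribution $\pi$ of $\{\bZ_{\ell}\}$ exists.
\end{itemize}
We assume (i) and (ii) throughout. By (i), a stationary distribution is unique and positive if it exists.

For any positive probability distribution $\pi$ on $\cS$, define functions $q_{\bu}$ by
\begin{equation}
\label{eqn:rev}
\pi(\bn)\, q_{\bu}(\bn) = \pi(\bn - \bu)\, p_{\bu}(\bn - \bu), \qquad \bn \in \cS, \ \bu \in \mathbb{U},
\end{equation}
where the right side is $0$ if $\bn - \bu \notin \cS$. Summing over $\bu$, we see that
\begin{equation}
\label{eqn:kelly}
\text{$\pi$ is stationary} \iff \sum_{\bu \in \mathbb{U}} q_{\bu}(\bn) = 1 \ \text{ for all } \bn \in \cS.
\end{equation}
In this case, $q_{\bu}(\bn)$ is the probability that the time reversal $\{\bZ_{-\ell}\}$ of the stationary chain moves from $\bn$ to $\bn - \bu$.

\section{Characterization through the stationary distribution}
\label{sec:char}

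\begin{definition}[\cite{KMS}]
We call $\{\bZ_{\ell}\}$ \emph{structure-reversible} if (iii) holds and $\{\bZ_{-\ell}\}$ is a reflecting random walk, that is, if the functions $q_{\bu}$ defined by the stationary distribution are all homogeneous.
\end{definition}

\begin{theorem}[Theorem 3.1 of \cite{KMS}]
\label{thr:stationary}
Under (i), (ii) and (iii), structure-reversibility of $\{\bZ_{\ell}\}$ is equivalent to the following four conditions.
\begin{itemize}
\item[(a1)] For some $c^{(1+)}, c^{(2+)} > 0$,
\[
p^{(1)}_{j1} = c^{(1+)} p^{(+)}_{j1}, \qquad p^{(2)}_{1j} = c^{(2+)} p^{(+)}_{1j}, \qquad j = 0, \pm 1.
\]
\item[(a2)] For some $c^{(10)}, c^{(20)} \ge 0$,
\[
p^{(0)}_{1j} = c^{(10)} p^{(1)}_{1j}, \qquad p^{(0)}_{j1} = c^{(20)} p^{(2)}_{j1}, \qquad j = 0, 1,
\]
where $c^{(10)} = 0$ is allowed only if $p^{(1)}_{10} = p^{(1)}_{11} = 0$, and $c^{(20)} = 0$ only if $p^{(2)}_{01} = p^{(2)}_{11} = 0$.
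\item[(a3)] $c^{(10)} c^{(1+)} = c^{(20)} c^{(2+)}$, unless $c^{(10)} = 0$ or $c^{(20)} = 0$.
\item[(a4)] For some $\veta = (\eta_{1},\eta_{2}) \in (0,1)^{2}$,
\begin{equation}
\label{eqn:form}
\pi(\bn) = \pi(0,0)\, w(\bn)\, \veta^{\bn}, \qquad \bn \in \cS,
\end{equation}
where, with $c^{(0)} = \max(c^{(10)} c^{(1+)}, c^{(20)} c^{(2+)})$, the homogeneous function $w$ is given by
\begin{equation}
\label{eqn:weight}
w^{(0)} = 1, \qquad w^{(1)} = \frac{c^{(0)}}{c^{(1+)}}, \qquad w^{(2)} = \frac{c^{(0)}}{c^{(2+)}}, \qquad w^{(+)} = c^{(0)}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
\label{rem:positive}
Assume (a1)--(a3). The origin is not absorbing, so $c^{(k0)} > 0$ for some $k \in \{1,2\}$. For every such $k$ we have $c^{(0)} = c^{(k0)} c^{(k+)}$ by (a3), and hence $w^{(k)} = c^{(k0)}$. In particular, $w$ is positive.
\end{remark}

\begin{remark}
In \cite{KMS}, (a4) is written as nine equations. Three of them say that $\pi(\bn) \veta^{-\bn}$ is homogeneous. The others are \eqref{eqn:form} at $(1,0)$, $(0,1)$ and $(1,1)$, with $c^{(0)}$ written as $c^{(k0)} c^{(k+)}$ for each $k$ such that $c^{(k0)} > 0$. So the two formulations agree. Also, $w$ does not depend on the choice of constants in (a1)--(a3). Indeed, (a1) fixes $c^{(1+)}$ and $c^{(2+)}$ because of (ii), and any possible step out of the origin fixes a positive $c^{(k0)}$, hence $c^{(0)}$.
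\end{remark}

By a \emph{weight} we mean any positive homogeneous function $w$ with $w^{(0)} = 1$. The proof rests on two lemmas.

\begin{lemma}
\label{lem:form}
Under (i) and (ii), the stationary distribution of a structure-reversible walk has the form \eqref{eqn:form} for some weight $w$ and some $\veta \in (0,1)^{2}$.
\end{lemma}

\begin{proof}
Diagonal steps preserve the parity of $n_{1} + n_{2}$, so by (ii) some interior step is parallel to an axis. Exchanging the coordinates if necessary, we may assume that $p^{(+)}_{\be_{1}} > 0$ or $p^{(+)}_{-\be_{1}} > 0$. By (ii) again, $p^{(+)}_{\bd} > 0$ for some downward step $\bd = (j,-1)$. Note that $p^{(+)}_{\bu} > 0$ implies $q^{(+)}_{\bu} > 0$, by \eqref{eqn:rev} at $\bn = (2,2)$.

We first use the horizontal step. If $\bn \in \cS$ and $n_{2} \ge 1$, then $\bn + \be_{1} \in \cS_{+}$, and \eqref{eqn:rev} gives
\[
\pi(\bn + \be_{1})\, q^{(+)}_{\be_{1}} = \pi(\bn)\, p_{\be_{1}}(\bn), \qquad
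\pi(\bn + \be_{1})\, p^{(+)}_{-\be_{1}} = \pi(\bn)\, q_{-\be_{1}}(\bn).
\]
At least one of these can be solved for $\pi(\bn + \be_{1})/\pi(\bn)$. This ratio is therefore a constant $\eta_{1} > 0$ on $\cS_{+}$, and it is also constant on $\cS_{2}$. Hence there are positive functions $a$ and $b$, with $a(n_{1}) = \eta_{1}^{n_{1}}$ for $n_{1} \ge 1$, such that
\begin{equation}
\label{eqn:rows}
\pi(\bn) = a(n_{1})\, b(n_{2}), \qquad n_{1} \ge 0, \ n_{2} \ge 1.
\end{equation}

We next use the downward step. At $\bn = (2,n_{2})$ with $n_{2} \ge 1$, \eqref{eqn:rev} reads
\[
a(2)\, b(n_{2})\, q^{(+)}_{\bd} = a(2-j)\, b(n_{2}+1)\, p^{(+)}_{\bd},
\]
so $b(n_{2}+1)/b(n_{2})$ is a constant $\eta_{2} > 0$. Thus $\pi(\bn) \veta^{-\bn}$ is constant on $\cS_{+}$ and on $\cS_{2}$. For $\bn \in \cS_{1}$, the state $\bfm = \bn - \bd = (n_{1} - j, 1)$ is covered by \eqref{eqn:rows}, even if $n_{1} - j = 0$, and it lies in the same face as $\bfm + \be_{2}$. Using \eqref{eqn:rev} twice, we get
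\[
\pi(\bn + \be_{2})\, q^{(+)}_{\bd} = \pi(\bfm + \be_{2})\, p_{\bd}(\bfm + \be_{2}) = \eta_{2}\, \pi(\bfm)\, p_{\bd}(\bfm) = \eta_{2}\, \pi(\bn)\, q^{(1)}_{\bd}.
\]
The left side is positive, so $\pi(n_{1},0)$ is a constant multiple of $\pi(n_{1},1)$ for $n_{1} \ge 1$. Thus $\pi(\bn) \veta^{-\bn}$ is constant on $\cS_{1}$ as well. Finally, $\eta_{1}, \eta_{2} < 1$ because $\pi$ is summable.
\end{proof}

\begin{lemma}
\label{lem:match}
Assume (i), and let $\pi$ be a probability distribution, not necessarily stationary, of the form \eqref{eqn:form} with some weight $w$. The functions $q_{\bu}$ are all homogeneous if and only if $w$ is given by \eqref{eqn:weight} with constants satisfying (a1)--(a3).
\end{lemma}

\begin{proof}
Put $f_{\bu} = w p_{\bu}$ on $\cS$ and $f_{\bu} = 0$ on $\mathbb{Z}^{2} \setminus \cS$. Then \eqref{eqn:rev} becomes
\begin{equation}
\label{eqn:key}
q_{\bu}(\bn) = \veta^{-\bu}\, \frac{f_{\bu}(\bn - \bu)}{w(\bn)}.
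\end{equation}
By \eqref{eqn:hom}, $q_{\bu}$ is homogeneous if and only if $f_{\bu}(\bfm) = f_{\bu}(\bfm + \be_{k})$ for $k=1,2$ and all $\bfm = \bn - \bu$ with $\bn \in \cS$ and $n_{k} \ge 1$. This equality is automatic if $\bfm$ and $\bfm + \be_{k}$ lie in the same face or both lie outside $\cS$. Since $m_{k} \ge 0$, the only other possibility is that $\bfm \in \cS$ and $m_{k} = 0$, which forces $u_{k} = 1$. Such points $\bfm$ on the two half axes give the equations
\begin{equation}
\label{eqn:axes}
w^{(1)} p^{(1)}_{j1} = w^{(+)} p^{(+)}_{j1}, \qquad w^{(2)} p^{(2)}_{1j} = w^{(+)} p^{(+)}_{1j}, \qquad j = 0, \pm 1,
\end{equation}
and $\bfm = (0,0)$ gives
\begin{equation}
\label{eqn:origin}
p^{(0)}_{1j} = w^{(1)} p^{(1)}_{1j}, \qquad p^{(0)}_{j1} = w^{(2)} p^{(2)}_{j1}, \qquad j = 0, 1.
\end{equation}
So all the $q_{\bu}$ are homogeneous exactly when \eqref{eqn:axes} and \eqref{eqn:origin} hold.

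If they hold, then $c^{(k+)} = w^{(+)}/w^{(k)}$ and $c^{(k0)} = w^{(k)}$ satisfy (a1)--(a3) and \eqref{eqn:weight}. Conversely, assume (a1)--(a3) and \eqref{eqn:weight}. Then (a1) is \eqref{eqn:axes}. The $k$-th equation of \eqref{eqn:origin} follows from (a2), because either $c^{(k0)} = w^{(k)}$ by Remark \ref{rem:positive}, or $c^{(k0)} = 0$ and both sides vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:stationary}]
If $\{\bZ_{\ell}\}$ is structure-reversible, Lemma \ref{lem:form} gives \eqref{eqn:form} with some weight, and Lemma \ref{lem:match} then gives (a1)--(a4). If (a1)--(a4) hold, all the $q_{\bu}$ are homogeneous by Lemma \ref{lem:match}.
\end{proof}

The product form criterion, Corollary 3.1 of \cite{KMS}, can be read off from the weight.

\begin{corollary}
\label{cor:product}
Under (i) and (ii), the stationary distribution of a structure-reversible walk is the product of its marginals if and only if $c^{(0)} = c^{(1+)} c^{(2+)}$.
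\end{corollary}

\begin{proof}
By \eqref{eqn:form}, the matrix $(\pi(n_{1},n_{2}))$ has rank one exactly when $w^{(0)} w^{(+)} = w^{(1)} w^{(2)}$. Now substitute \eqref{eqn:weight}.
\end{proof}

\section{Geometric conditions on the modeling primitives}
\label{sec:geom}

The main theorem replaces (iii) and (a4) by the requirement that four curves have a common point. Given constants satisfying (a1)--(a3), define, for $z_{1}, z_{2} > 0$,
\begin{align*}
\gamma_{0}(\bz) &= p^{(0)}_{00} + \frac{c^{(0)}}{c^{(1+)}}\, p^{(1)}_{(-1)0} z_{1}^{-1} + \frac{c^{(0)}}{c^{(2+)}}\, p^{(2)}_{0(-1)} z_{2}^{-1} + c^{(0)} p^{(+)}_{(-1)(-1)} z_{1}^{-1} z_{2}^{-1},\\
\gamma_{1}(\bz) &= \sum_{j=-1}^{1} \left( p^{(1)}_{j0} + c^{(1+)} p^{(+)}_{j(-1)} z_{2}^{-1} \right) z_{1}^{j},\\
\gamma_{2}(\bz) &= \sum_{j=-1}^{1} \left( p^{(2)}_{0j} + c^{(2+)} p^{(+)}_{(-1)j} z_{1}^{-1} \right) z_{2}^{j},\\
\gamma_{+}(\bz) &= \sum_{\bu \in \mathbb{U}} p^{(+)}_{\bu} \bz^{\bu}.
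\end{align*}

\begin{theorem}[Theorem 4.1 of \cite{KMS}]
\label{thr:main}
Under (i) and (ii), structure-reversibility of $\{\bZ_{\ell}\}$ is equivalent to (a1)--(a3) together with the following condition.
\begin{itemize}
\item[(a5)] For some $\veta \in (0,1)^{2}$, we have $\gamma_{i}(\eta_{1}^{-1}, \eta_{2}^{-1}) = 1$ for all $i = 0,1,2,+$.
\end{itemize}
In this case, the stationary distribution is given by \eqref{eqn:form} and \eqref{eqn:weight} with this $\veta$.
\end{theorem}

\begin{proof}
By Theorem \ref{thr:stationary}, structure-reversibility is equivalent to (a1)--(a3), (iii) and (a4). So assume (a1)--(a3). For $\veta \in (0,1)^{2}$, let $\pi$ be the probability distribution defined by \eqref{eqn:form} and \eqref{eqn:weight}, with $\pi(0,0)$ as the normalizing constant. By Lemma \ref{lem:match}, $\sum_{\bu} q_{\bu}$ is homogeneous, so we may evaluate it at any one point of each face. At $(0,0)$, $(2,0)$, $(0,2)$ and $(2,2)$, the terms \eqref{eqn:key} with $\bn - \bu \in \cS$ are precisely the terms of $\gamma_{0}$, $\gamma_{1}$, $\gamma_{2}$ and $\gamma_{+}$, respectively, at $\bz = (\eta_{1}^{-1}, \eta_{2}^{-1})$. Hence
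\begin{equation}
\label{eqn:rowsum}
\sum_{\bu \in \mathbb{U}} q_{\bu}(\bn) = \gamma_{i}(\eta_{1}^{-1}, \eta_{2}^{-1}), \qquad \bn \in \cS_{i}, \ i = 0,1,2,+.
\end{equation}
By \eqref{eqn:kelly}, $\pi$ is stationary if and only if these four numbers equal $1$. Thus (iii) and (a4) together are equivalent to (a5), with the same $\veta$.
\end{proof}

\begin{remark}
\label{rem:three}
Under (a1)--(a3), any three of the equations in (a5) imply the fourth. Indeed, for every $\veta \in (0,1)^{2}$, summing \eqref{eqn:rev} over $\bn$ and $\bu$ and using \eqref{eqn:rowsum} gives $\sum_{i} \pi(\cS_{i})\, \gamma_{i}(\eta_{1}^{-1}, \eta_{2}^{-1}) = 1$, where the four numbers $\pi(\cS_{i})$ are positive and add up to $1$.
\end{remark}

\section{Application to a Jackson network}
\label{sec:example}

We close with a simple variant of the example in Section 5 of \cite{KMS}. Take a two node Jackson network in discrete time. In each slot, either a customer arrives at node $k$, with probability $\lambda_{k} > 0$, or node $k$ completes a service if it is not empty, with probability $\mu_{k} > 0$. Here $\lambda_{1} + \lambda_{2} + \mu_{1} + \mu_{2} = 1$. Suppose that all the routing and exit probabilities are positive and that the traffic intensities $\rho_{1}$ and $\rho_{2}$ are less than $1$. By Jackson's theorem (see \cite{Kell1979}), the stationary distribution is proportional to $\rho_{1}^{n_{1}} \rho_{2}^{n_{2}}$. A step which increases $n_{k}$ has the same probability whether or not node $k$ is empty, so (a1)--(a3) hold with all constants equal to $1$. By \eqref{eqn:kelly} and \eqref{eqn:rowsum}, (a5) holds with $\veta = (\rho_{1}, \rho_{2})$.

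Now multiply both arrival probabilities at the origin by a number $\theta$ with $0 < \theta \le 1/(\lambda_{1} + \lambda_{2})$, and adjust $p^{(0)}_{00}$ accordingly. Conditions (i) and (ii) hold, and (a1)--(a3) hold with $c^{(k+)} = 1$ and $c^{(k0)} = \theta$. The functions $\gamma_{1}$, $\gamma_{2}$ and $\gamma_{+}$ are unchanged, so (a5) still holds by Remark \ref{rem:three}. The modified network is therefore structure-reversible for every such $\theta$. By Corollary \ref{cor:product}, its stationary distribution has product form only for $\theta = 1$.

\end{document}
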